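# A Sharp Computational Threshold for Predict-then-Optimize under Noisy Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A predict-then-optimize pipeline may be trained on many corrupted examples and a few clean ones. We determine how close an efficient method can come to the best possible use of the two. For a linear model with $d$ costs and $q$ features, we give a reduced rank correction of the training fit that never looks at the downstream linear program. Its regret is within a factor $O((1+d/q)^{1/4})$ of the minimax regret on every linear program at once. For $q\ge d$ it is therefore optimal, and it can beat both data sources by a polynomial factor.

For $q\ll d$, no method making $\exp(\sqrt{dq})$ solver calls can improve this guarantee, even with access to reduced costs. No polynomial-time method that reads the whole program can improve its exponent, assuming the planted clique conjecture for $q=1$ and its bipartite version for $q=d^{\nu}$.

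## 1 Introduction

The historical costs used to train a routing or pricing system are often unreliable, and only a small sample can be verified. The large sample gives a biased predictor, and the small one gives a noisy predictor. Can the two together give much better decisions than either alone, and does this require knowledge of the downstream problem?

Zhang, Amin and Perakis (2026) approach this question through reduced cost influence functions (RCIFs), which reweight training points using the geometry of the downstream linear program (LP). They describe a "sweet spot" of validation sizes in which their regret bound improves on the bounds for both baselines. As they note, this is a comparison of upper bounds. It leaves open how large the gain can be and which algorithms can collect it.

We show that the answer depends on the number $d$ of costs and the number $q$ of features through
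$$\phi=(1+d/q)^{1/4}.$$

1. **One estimator serves every LP.** A singular value thresholding step on the validation residuals is within $O(\phi)$ of the minimax regret of each LP (Theorem 1). For $q\ge d$ this gives a formula for the minimax regret up to constants.
2. **Solver calls do not improve the factor.** Every method with at most $\exp(\sqrt{dq})$ solver calls loses $\Omega(\phi)$ on some LP (Theorem 2). This is unconditional and covers RCIF reweighting and SPO+ training by subgradient descent.
3. **Polynomial time does not improve the exponent.** Under planted clique conjectures, the same loss occurs, up to $d^{o(1)}$, on explicit LPs of polynomial size (Theorem 3). On these LPs an efficient method does no better than discarding the clean data.
4. **The sweet spot exists.** The gain over the better data source can be of order $d^{1/4}$, and no larger. Parameter error admits no such gain (Corollary 1).

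Thus the full benefit of clean data is efficiently available on every LP when $q\gtrsim d$, and it is not when $q$ is polynomially smaller than $d$.

## 2 Related Work

**Decision-aware learning.** Elmachtoub and Grigas (2022) introduced the SPO+ loss. Hu, Kallus and Mao (2022) showed that plug-in methods can have faster rates than decision-aware ones in well-specified models. Without features or corruption, Yang and Yuan (2026, Proposition 2.1) identify the minimax regret with a Gaussian width, attained by solving the LP at the sample mean. That setting has no computational gap, and our formula extends theirs. Serving many downstream tasks with one predictor is also the aim of omniprediction (Gopalan et al., 2022).

**Learning from trusted and untrusted data.** Charikar, Steinhardt and Valiant (2017) introduced semi-verified learning. Chaudhuri, Li and Courtade (2025) and Han et al. (2025) study estimation from sources of different quality. We measure downstream regret, with a separate benchmark for each LP. Our robust pilot is a variant of regression depth (Gao, 2020).

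**Low-rank correction.** Our estimator is a form of reduced rank regression with a data-driven rank (Bunea, She and Wegkamp, 2011). The scale $(dq)^{1/4}$ is familiar from singular subspace estimation (Cai and Zhang, 2018). Aldridge-Krawciw and Aldridge (2026) use low-rank denoising for shortest paths whose costs are nearly low-rank. We make no rank assumption.

**Computational lower bounds.** Hiding a spike in a ball is a classical way to prove oracle lower bounds for the diameter (Brieden et al., 2001). Reductions from planted clique to statistical problems were developed by Berthet and Rigollet (2013) and Brennan and Bresler (2020). Our conversion of edges to Gaussians follows Ma and Wu (2015). Our explicit polytope draws on graph products and on the block sources of Chor and Goldreich (1988). The additional requirement here is that the spike stay hidden even though the validation data point toward it.

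## 3 Setting

**Downstream optimization.** The feasible set is a polytope $\mathcal X\subset\mathbb R^d$ of diameter $L>0$, and $x^*(c)$ minimizes $c^\top x$ over $\mathcal X$. Degeneracy is allowed.

**Upstream predictor and data.** Clean examples are independent and satisfy
$$c=\theta^\star z+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I_d),$$
where $\theta^\star\in\mathbb R^{d\times q}$ is arbitrary and $\varepsilon$ is independent of $z$. The validation set has $m$ clean examples. The training set has $n$ examples with labels $\tilde c_i=c_i+\eta_i$. An adversary who sees $\theta^\star$ and the training set chooses the $\eta_i$ subject to
$$\#\{i:\eta_i\ne0\}\le\beta n,\qquad \sum_i\|\eta_i\|^2\le\alpha^2\beta n.$$
Here $\beta\in(0,1/2)$ and $\alpha\in(0,\infty]$. This includes arbitrary outliers and the directional corruptions of Zhang et al. The parameters $\sigma,\alpha,\beta$ are known.

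**Regret.** A learner $\mathcal A$, possibly randomized, returns a policy $\pi:\mathbb R^q\to\mathcal X$. Its regret is its expected cost in excess of the best policy:
$$\mathrm{Reg}_{\theta^\star}(\pi)=\mathbb E_z\big[(\theta^\star z)^\top(\pi(z)-x^*(\theta^\star z))\big].$$
Let $\mathcal R(\mathcal A,\mathcal X)$ be the least $r$ such that $\Pr[\mathrm{Reg}_{\theta^\star}(\pi)>r]\le0.1$ for every $\theta^\star$ and every adversary. The minimax regret is
$$\mathcal R^*(\mathcal X)=\inf_{\mathcal A}\mathcal R(\mathcal A,\mathcal X).$$
The infimum allows unlimited computation and learners designed for $\mathcal X$.

## 4 Preliminaries

**Range seminorm.** Put $\|c\|_{\mathcal X}=\max_{x,x'\in\mathcal X}c^\top(x-x')$ and $w=\mathbb E\|g\|_{\mathcal X}$. Throughout, $g$ and $G$ are standard Gaussian vectors and matrices. By optimality, the plug-in policy $\pi(z)=x^*(\hat\theta z)$ satisfies
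$$\mathrm{Reg}_{\theta^\star}(\pi)\le\mathbb E_z\|(\hat\theta-\theta^\star)z\|_{\mathcal X}.\tag{1}$$

**Two scales.** The resolutions of the training and validation sets are
$$b=\beta\min(\alpha,\sigma),\qquad \tau=\sigma\sqrt{q/m}.$$

**Definition 1 (Mixed width).**
$$W(\mathcal X)=\sup\big\{\mathbb E\|Mg\|_{\mathcal X}:\ \|M\|_{\rm op}\le\tau,\ \|M\|_F\le b\big\}.$$
Here $M$ has $d$ rows. Replacing it by $(MM^\top)^{1/2}$ shows that it may be taken positive semidefinite.

**Access to the LP.** A *solver call* submits a nonzero cost vector. It receives the lexicographically first optimal vertex and all facet inequalities tight at that vertex. These determine the edge directions and reduced costs there. A *$T$-call learner* accesses $\mathcal X$ only through such calls, and uses at most $T$ of them to train and make one decision.

A *polynomial-time learner* receives a system of linear constraints describing $\mathcal X$, possibly with auxiliary variables. It trains and decides in time polynomial in its input size. We allow exact real arithmetic and Gaussian sampling.

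## 5 Reduced rank correction

### 5.1 Pilot fit

The method starts from a fit $\theta_0$ to the training set. The *least squares pilot* is ordinary least squares. The *robust pilot* minimizes $\sup_{U\in\mathbb R^{d\times q}}|F_n(\theta,U)|$ over $\theta$, to within $b/\sigma$, where
$$F_n(\theta,U)=\frac1n\sum_{i=1}^n\psi\!\left(\frac{(Uz_i)^\top(\tilde c_i-\theta z_i)}{\sigma\|Uz_i\|}\right).$$
Here $\psi$ clips to $[-1,1]$ and $0/0=0$. By default we use the robust pilot when $\beta\le\beta_0$, a small constant, and least squares otherwise.

### 5.2 Correction step

Let $C_1,C_2$ be large constants. If $m<C_1q$, return $\theta_0$. Otherwise:

1. Split the validation set in half. Let $\theta_1,\theta_2$ be the least squares fits on the halves, with Gram matrices $S_1,S_2$ of the form $\sum zz^\top$. Return $\theta_0$ if either is singular.
2. Put $Y=(\theta_1-\theta_0)S_1^{1/2}/\sigma$ and $\Lambda=C_2(q+\sqrt{dq})$. Let $P$ project onto the eigenvectors of $Y^\top Y$ with eigenvalue above $d+2\Lambda$.
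3. Return
$$\hat\theta=\theta_0+(\theta_2-\theta_0)\,S_1^{1/2}PS_1^{-1/2}.$$

We write RRC for the learner that uses the plug-in policy of $\hat\theta$. The first half of the clean data finds the feature directions in which the pilot is visibly wrong. The second half refits those directions.

## 6 Theoretical results

### 6.1 Setting and assumptions

- **(D1) Features.** $\mathbb Ezz^\top=I_q$, and $v^\top z$ has sub-Gaussian norm at most $K_0$ for all unit $v$. An intercept is allowed.
- **(D2) Training size.** $n\ge C_0\,dq\,\sigma^2/b^2$ for a large constant $C_0$, so that corruption dominates the sampling error of the training set.
- **(D3) Corruption level.** Either $\beta\le\beta_0$ or $\alpha\le\sigma$.

All constants, including those in $\lesssim$ and $\asymp$, depend only on $K_0$ unless stated otherwise. Proofs are in Appendix A.

### 6.2 What the corrupted data reveal

The training set locates $\theta^\star$ to within a Frobenius ball of radius about $b$. It may reveal nothing more.

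**Lemma 1 (Localization).** *Each of the following holds with probability at least $0.98$. If $\beta\le\beta_0$, the robust pilot has $\|\theta_0-\theta^\star\|_F\lesssim b$. If $\alpha\le\sigma$, the least squares pilot has $\|\theta_0-\theta^\star\|_F\lesssim b\sqrt{\log(e/\beta)}$.*

**Lemma 2 (Concealment).** *If $\|\theta^\star\|_F\le b/1000$, an adversary can make the training labels agree, with probability at least $0.99$, with i.i.d. $N(0,\sigma^2I)$ labels independent of the features.*

### 6.3 A guarantee for every linear program

**Theorem 1 (Simultaneous regret bound).** *For every polytope $\mathcal X$,*
$$W(\mathcal X)\lesssim\mathcal R^*(\mathcal X)\le\mathcal R(\mathrm{RRC},\mathcal X)\lesssim(1+d/q)^{1/4}\,W(\mathcal X).$$
*In particular, if $q\ge d$, then $\mathcal R^*(\mathcal X)\asymp W(\mathcal X)$ and RRC is minimax optimal up to constants for every $\mathcal X$.*

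**Remark 1.** RRC makes no solver calls in training, and its correction step does not use $\alpha$ or $\beta$. We do not claim that the robust pilot is efficient. For $\alpha\le\sigma$, the least squares pilot gives a polynomial-time method at the cost of a factor $\sqrt{\log(e/\beta)}$. This is a constant when the corruption rate is constant.

### 6.4 Limits of solver calls

**Theorem 2 (Solver lower bound).** *Let $z\sim N(0,I_q)$. For every $T$-call learner $\mathcal A$ there is a polytope $\mathcal X\subset\mathbb R^d$ with*
$$\frac{\mathcal R(\mathcal A,\mathcal X)}{\mathcal R^*(\mathcal X)}\gtrsim\min\left\{\frac b\tau,\ \sqrt{\frac{d}{qb^2/\tau^2+\log(T+2)}}\right\}.$$
*If $d\ge q$, $m\asymp\sigma^2\sqrt{dq}/b^2$ and $T\le\exp(\sqrt{dq})$, the right side is of order $\phi$.*

Hence the best ratio that can be guaranteed over all LPs and validation sizes is $\Theta(\phi)$, whether one is allowed a single solver call or $\exp(\sqrt{dq})$ of them.

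### 6.5 Limits of polynomial time

The polytopes in Theorem 2 have exponentially many facets, and the learner cannot inspect them directly. We now remove both restrictions. Call a sequence of testing problems *hard* if no randomized polynomial-time test has type I plus type II error bounded away from $1$.

**Assumption 1 (Planted clique).** For fixed $\delta>0$ and $k=O(N^{1/2-\delta})$, it is hard to distinguish $G(N,1/2)$ from the same graph with a uniformly placed $k$-clique.

**Assumption 2 (Bipartite planted clique).** Let $N_1,N_2$ be polynomially related, and let $k_i=O(N_i^{1/2-\delta})$ for fixed $\delta>0$. It is hard to distinguish a uniformly random $N_1\times N_2$ bipartite graph from one with a uniformly placed $k_1\times k_2$ biclique.

Assumption 2 is part of Conjecture 2.3 of Brennan and Bresler (2020).

**Theorem 3 (Polynomial-time lower bound).** *Fix $\epsilon>0$ and $\nu\in[0,1)$. Let $q=\lceil d^\nu\rceil$, $z\sim N(0,I_q)$, $\alpha=\sigma=1$, $\beta=1/4$ and $n=\lceil16C_0dq\rceil$. For every polynomial-time learner $\mathcal A$ and infinitely many $d$, there are a validation size $m$ and a polytope $\mathcal X\subset\mathbb R^d$, with an LP description of size $d^{O_\nu(1)}$, such that:*

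*(a) under Assumption 1, if $\nu<1/2$,*
$$\mathcal R(\mathcal A,\mathcal X)\ge d^{1/4-\epsilon}q^{-1/2}\,\mathcal R^*(\mathcal X);$$

*(b) under Assumption 2, if $\nu>0$,*
$$\mathcal R(\mathcal A,\mathcal X)\ge d^{-\epsilon}(d/q)^{1/4}\,\mathcal R^*(\mathcal X).$$

*In both cases $\mathcal R(\mathcal A,\mathcal X)\gtrsim bL$.*

For these parameters, RRC with the least squares pilot runs in polynomial time. Part (a) at $\nu=0$ and part (b) at $\nu>0$ show that its exponent $(1-\nu)/4$ is optimal for every $\nu\in[0,1)$.

**Remark 2.** Each hard LP is easy to solve for any given cost vector. It has a small subspace that carries the important decisions, and the clean data should be spent on that subspace. The hard step is finding the subspace from the constraints.

### 6.6 Validation-size regimes

**Corollary 1 (The sweet spot).** *Let $m\ge C_1q$. The minimax regret is of order $bL$ using only training data, and of order $\tau w$ using only validation data. Define the gain*
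$$\Gamma(\mathcal X)=\min(bL,\tau w)/\mathcal R^*(\mathcal X).$$

1. *For every polytope, $\Gamma\lesssim1+\min(b/\tau,\ \tau\sqrt d/b)\lesssim d^{1/4}$. An unbounded gain thus requires $q\ll mb^2/\sigma^2\ll dq$.*
2. *The box $[0,d^{3/4}]\times[0,1]^{d-1}$ attains the first bound throughout $\tau\le b\le\tau\sqrt d$. If $q\ge d$, RRC realizes this gain.*
3. *For monotone corner-to-corner shortest paths on a square grid, $\Gamma\asymp1$.*
4. *Every estimator has worst-case Frobenius error $\gtrsim\min(b,\tau\sqrt d)$ with probability above $0.1$. One of the two data sources attains this order alone.*

**Remark 3.** By part 4, an analysis that passes through worst-case parameter error cannot show more than a constant gain over the better optimal baseline. Part 3 is consistent with the modest improvements that Zhang et al. report on grids.

## 7 Conclusion

Combining corrupted and clean data can reduce downstream regret by a polynomial factor. With at least as many features as costs, one spectral correction collects the full gain on every LP. With fewer features it loses a factor $(d/q)^{1/4}$. Solver calls cannot reduce this worst-case loss, and under planted clique conjectures polynomial time cannot reduce its exponent.

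The results concern a well-specified linear model with Gaussian noise and are worst-case over $\theta^\star$. The lower bounds let the adversary choose which labels to corrupt. Decision-aware methods may still help on particular LPs, against weaker adversaries, or under misspecification.

## A Technical appendices

### A.1 Standard facts

**(F1)** Let $Z$ have $k$ independent feature vectors as columns. Then $\|Z\|_{\rm op}\lesssim\sqrt q+\sqrt k+t$ with probability at least $1-2e^{-t^2}$. If $k/q$ exceeds a large constant, then $kI/2\preceq ZZ^\top\preceq2kI$ with probability at least $0.999$. For $G\in\mathbb R^{d\times q}$, we have $\|G^\top G-dI\|_{\rm op}\lesssim q+\sqrt{dq}$ with probability at least $0.999$ (Vershynin, 2012, Theorem 5.39 and Corollary 5.35).

**(F2)** For fixed $M$, $\mathbb E\|Mz\|_{\mathcal X}\lesssim\mathbb E\|Mg\|_{\mathcal X}$. For $z-\mathbb Ez$, this is Talagrand's comparison inequality (Vershynin, 2018, §8.6). The mean is handled by $\|\mathbb Ez\|\le1$ and Jensen's inequality.

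**(F3)** The median of a seminorm of a centered Gaussian vector is at least a universal multiple of its mean (Ledoux and Talagrand, 1991, §3.1). By Jensen's inequality, the mean increases with the covariance.

**(F4)** Minkowski's inequality gives $\mathbb E\|Mz\|^4\lesssim\|M\|_F^4$. By Paley–Zygmund, $\Pr[\|Mz\|\ge\|M\|_F/2]\gtrsim1$.

### A.2 Proof of Lemma 1

**Robust pilot.** Let $F(\theta,U)$ be the expectation of $F_n(\theta,U)$ on clean data. Symmetry gives $F(\theta^\star,\cdot)=0$. Since $\sum_i\|\eta_i\|\le\alpha\beta n$, corruption changes $F_n$ by at most $\min(2\beta,\alpha\beta/\sigma)\le2b/\sigma$.

Whether a summand of $F_n$ exceeds a given level is decided by the signs of a bounded number of polynomials of degree at most four in $(\theta,U)$. The summands therefore form a bounded class of pseudo-dimension $O(dq)$ (Goldberg and Jerrum, 1995). The uniform deviation on clean data is $O(\sqrt{dq/n})$ with probability at least $0.98$. By (D2), $\sup|F_n-F|\lesssim b/\sigma$ on this event. The definition of $\theta_0$ then gives $\sup_U|F(\theta_0,U)|\lesssim b/\sigma$.

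Take $U=\Delta=\theta^\star-\theta_0$. For $\xi\sim N(0,1)$ and $t\ge0$, we have $\mathbb E\psi(t+\xi)\gtrsim\min(t,1)$. By (F4),
$$b/\sigma\gtrsim F(\theta_0,\Delta)=\mathbb E\psi(\|\Delta z\|/\sigma+\xi)\gtrsim\min(\|\Delta\|_F/\sigma,1).$$
As $b/\sigma\le\beta_0$ is small, $\|\Delta\|_F\lesssim b$.

**Least squares pilot.** By (F1), the training Gram matrix is at least $nI/2$. The noise contributes $O(\sigma\sqrt{dq/n})=O(b)$ to the error. By (D2), $q\le\beta n$. A union bound in (F1) shows that every set $\mathcal C$ of at most $\beta n$ columns has $\|Z_{\mathcal C}\|_{\rm op}\lesssim\sqrt{\beta n\log(e/\beta)}$. The corruption thus contributes at most
$$\frac2n\Big\|\sum_i\eta_iz_i^\top\Big\|_F\lesssim\frac1n\,\alpha\sqrt{\beta n}\sqrt{\beta n\log(e/\beta)}=b\sqrt{\log(e/\beta)}.$$
With suitable constants, these events hold together with probability at least $0.98$. ∎

### A.3 Proof of Lemma 2

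Let $a=\min(\alpha,\sigma)$. Fix a training point and put $\mu=\theta^\star z$. By sampling conditionally on $\varepsilon$, the adversary writes $\varepsilon=\varepsilon'+\varepsilon''$ with independent Gaussian parts of covariances $a^2I$ and $(\sigma^2-a^2)I$.

Let $y=\mu+\varepsilon'$, and let $f_\mu$ be the density of $N(\mu,a^2I)$. Keep $y$ with probability $\min(1,f_0(y)/f_\mu(y))$. Otherwise reflect it in the hyperplane bisecting $[0,\mu]$. The result $y'$ has density $f_0$, so the new label $y'+\varepsilon''$ is $N(0,\sigma^2I)$ given $z$.

The probability of a change is the total variation distance between $f_0$ and $f_\mu$, which is at most $\|\mu\|/a$. With $\xi\sim N(0,1)$,
$$\mathbb E\|y'-y\|^2=4\,\mathbb E\big[(a\xi+\|\mu\|/2)_+^2-(a\xi-\|\mu\|/2)_+^2\big]\le4\|\mu\|(a+\|\mu\|).$$

Now average over $z$, using $\mathbb E\|\mu\|^2\le(\beta a/1000)^2$. The expected number of changes is at most $\beta n/1000$. The expected total squared change is at most $8\alpha^2\beta n/1000$. By Markov's inequality, both budgets hold with probability at least $0.99$. If either fails, the adversary changes nothing. ∎

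### A.4 Proof of Theorem 1

**Step 1: upper bound, setup.** By Lemma 1 and (D3), we may assume $\Delta=\theta^\star-\theta_0$ has $\|\Delta\|_F\lesssim b$. If $m<C_1q$, then $\tau\gtrsim\sigma\ge b$, so also $\|\Delta\|_{\rm op}\lesssim\tau$. In this case (1) and (F2) give regret $O(W)$.

Otherwise, by (F1) we may assume that all eigenvalues of $S_1,S_2$ are of order $m$. Condition on the training data and the validation features. Then $\theta_i=\theta^\star+\sigma G_iS_i^{-1/2}$ with $G_1,G_2$ independent. Put $B=\Delta S_1^{1/2}/\sigma$, so that $Y=B+G_1$ and $\|B\|_F^2\lesssim qb^2/\tau^2$. The error is
$$\hat\theta-\theta^\star=-\underbrace{\sigma B(I-P)S_1^{-1/2}}_{E}+G_2\underbrace{\sigma S_2^{-1/2}S_1^{1/2}PS_1^{-1/2}}_{H}.\tag{2}$$

**Step 2: the selected subspace.** Let $P_B$ project onto the column space of $B$, which has dimension at most $q$. By (F1), with probability at least $0.99$,
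$$2\|P_BG_1\|_{\rm op}^2+\|G_1^\top G_1-dI\|_{\rm op}\le\Lambda.$$
For every unit vector $v$, we have $2|(Bv)^\top G_1v|\le\frac12\|Bv\|^2+2\|P_BG_1\|_{\rm op}^2$. Hence
$$\tfrac12\|Bv\|^2-\Lambda\le\|Yv\|^2-d\le\tfrac32\|Bv\|^2+\Lambda.$$
For $v\in\ker P$ this gives $\|Bv\|^2\le6\Lambda$. For $v$ in the range of $P$ it gives $\|Bv\|^2\ge2\Lambda/3$. Writing $r=\operatorname{rank}P$, we obtain
$$\|B(I-P)\|_{\rm op}^2\le6\Lambda,\qquad r\le\min\Big(q,\frac{3\|B\|_F^2}{2\Lambda}\Big).$$

**Step 3: the two errors.** Since $\Lambda\asymp q\phi^2$, we have $\|E\|_{\rm op}\lesssim\phi\tau$ and $\|E\|_F\lesssim b$. By (F2) and Definition 1, $\mathbb E_z\|Ez\|_{\mathcal X}\lesssim\phi W$.

For the second term,
$$\|H\|_F\lesssim\tau\sqrt{r/q}\lesssim\min\big(\tau,\ b(dq)^{-1/4}\big)\le\phi\min(\tau,b/\sqrt d).$$
The matrix $H$ is independent of $G_2$. Given $H$ and $z$, the vector $G_2Hz$ has the law of $\|Hz\|g$. Therefore
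$$\mathbb E_{G_2}\mathbb E_z\|G_2Hz\|_{\mathcal X}\le w\|H\|_F\lesssim\phi W,$$
where the last step takes $M=\min(\tau,b/\sqrt d)I_d$ in Definition 1. Apply Markov's inequality at level $0.01$, and then (1) and (2). The total failure probability is below $0.1$.

**Step 4: lower bound, the prior.** Fix a positive semidefinite $M$ admissible in Definition 1, with $\omega=\mathbb E\|Mg\|_{\mathcal X}>0$. Draw $\theta=tMG/\sqrt q$, where $t$ is a small constant. Consider first the ideal experiment in which the training labels are pure noise. Given the data, $\theta=\bar\theta+\Xi$, where $\bar\theta$ is the posterior mean and $\Xi$ is centered Gaussian.

Define the seminorm $\mathcal N(\theta)=\mathbb E_z\|\theta z\|_{\mathcal X}$. By (F4),
$$\mathbb E\mathcal N(\theta)=t\omega\,\mathbb E\|z\|/\sqrt q\gtrsim t\omega.$$
By (F3), $\Pr[\mathcal N(\theta)\ge2at\omega]\ge1/2$ for a constant $a>0$ that does not depend on $t$.

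In an eigenbasis of $M$, the rows of $\theta$ are independent with covariances $s_iI$, where $s_i\le t^2\sigma^2/m$. Condition on the validation features, with Gram matrix $S$. The rows of $\bar\theta$ are then independent centered Gaussians with covariances
$$s_i^2S(\sigma^2I+s_iS)^{-1}\preceq s_it^2S/m.$$
By (F3) and $\mathbb Ez^\top Sz=mq$,
$$\mathbb E\mathcal N(\bar\theta)\le t^2\omega\,\mathbb E\sqrt{z^\top Sz/(mq)}\le t^2\omega.$$
For $t\le a/300$, it follows that $\mathcal N(\theta)-3\mathcal N(\bar\theta)\ge at\omega$ with probability at least $0.49$.

**Step 5: from the prior to regret.** For any $x\in\mathcal X$ and vectors $c,e$, the regrets of $x$ under $c+e$ and $c-e$ sum to
$$\max_{x',x''\in\mathcal X}\big[e^\top(x''-x')+c^\top(2x-x'-x'')\big]\ge\|e\|_{\mathcal X}-2\|c\|_{\mathcal X}.$$
Every policy therefore satisfies
$$\mathrm{Reg}_{\bar\theta+\Xi}(\pi)+\mathrm{Reg}_{\bar\theta-\Xi}(\pi)\ge\mathcal N(\Xi)-2\mathcal N(\bar\theta)\ge\mathcal N(\theta)-3\mathcal N(\bar\theta).$$
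Given the data and the learner's randomness, the two regrets have the same law. Hence $\mathrm{Reg}_\theta(\pi)\ge at\omega/2$ with probability at least $0.245$.

Finally, $\mathbb E\|\theta\|_F^2\le t^2b^2$, so for small $t$ we have $\|\theta\|_F\le b/1000$ with probability at least $0.99$. By Lemma 2, a valid adversary reproduces the ideal experiment with probability at least $0.98$. Thus some $\theta^\star$ has regret at least $at\omega/2$ with probability above $0.2$. Taking the supremum over $M$ completes the proof. ∎

### A.5 Two lemmas for the computational bounds

**Lemma 3 (A known subspace).** *If $m\ge C_1q$, then for every orthogonal projector $Q$ on $\mathbb R^d$,*
$$\mathcal R^*(\mathcal X)\lesssim\tau\,\mathbb E\|Qg\|_{\mathcal X}+b\operatorname{diam}((I-Q)\mathcal X).$$

*Proof.* Use $Q\theta_{\rm val}+(I-Q)\theta_0$, where $\theta_{\rm val}=\theta^\star+\sigma GS^{-1/2}$ is the validation least squares fit. On the event $S\succeq mI/2$,
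$$\mathbb E_G\mathbb E_z\|\sigma QGS^{-1/2}z\|_{\mathcal X}\le\sqrt2\,\tau\,\mathbb E\|Qg\|_{\mathcal X}.$$
Also $\|(I-Q)c\|_{\mathcal X}\le\operatorname{diam}((I-Q)\mathcal X)\|c\|$ for every $c$. Apply (1), Lemma 1 and Markov's inequality. ∎

**Lemma 4 (Low regret finds a long vector).** *Let $z\sim N(0,I_q)$ and $m\ge C_1q$. Let $u,v$ be unit vectors and $0<\gamma\le b/1000$. Suppose that*
$$\max_{x\in\mathcal X}u^\top x\ge D>0\qquad\text{and}\qquad\mathcal R(\mathcal A,\mathcal X)<\gamma D/20.$$
*Given $Y=\gamma uv^\top+\sigma G/\sqrt{2m}$, one run of $\mathcal A$ and one decision produce $x\in\mathcal X$ with $u^\top x\ge D/2$, with probability at least $0.04$. The procedure does not use $u,v,\gamma$, and its other steps take polynomial time.*

*Proof.* Generate a training set with pure noise labels. Draw validation features $Z\in\mathbb R^{q\times m}$, and abort if $\|Z\|_{\rm op}^2>2m$. Use the validation labels $-YZ+E'$, where the rows of $E'$ are independent $N(0,\sigma^2(I-Z^\top Z/(2m)))$. These are exactly clean labels for $\theta^\star=-\gamma uv^\top$.

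By Lemma 2 and (F1), the learned policy has regret below $\gamma D/20$ with probability at least $0.88$. Output $\pi(z)$ for a fresh $z$.

The regret at $z$ is nonnegative. It is at least $\gamma D/2$ on the event that $v^\top z\ge1$ and $u^\top\pi(z)<D/2$. For a policy with regret below $\gamma D/20$, this event has probability at most $0.1$. Since $\Pr[v^\top z\ge1]>0.15$, the overall success probability is at least $0.88\cdot0.05>0.04$. ∎

### A.6 Proof of Theorem 2

Put
$$\gamma=\frac b{1000},\qquad k=\frac{2m\gamma^2}{\sigma^2}\le\frac{qb^2}{\tau^2},\qquad D^2=\frac{d}{8(k+\log(T+2)+10)}.$$
It suffices to prove a ratio $\gtrsim\min(b/\tau,D)$. The ratio is always at least one, so we may assume $D>1$ and $m\ge C_1q$.

**Step 1: the polytopes.** Let $\zeta=1/(100D^2)$, and let $B_2$ be the Euclidean unit ball. Fix a polytope $\mathcal X_0$ with $(1-\zeta)B_2\subset\mathcal X_0\subset B_2$. For a unit vector $u$, put
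$$\mathcal X_u=\operatorname{conv}(\mathcal X_0\cup\{\pm Du\}).$$
Lemma 3 with $Q=uu^\top$ gives $\mathcal R^*(\mathcal X_u)\lesssim\tau D+b$. It remains to find $u$ with $\mathcal R(\mathcal A,\mathcal X_u)\ge\gamma D/20$.

**Step 2: uninformative calls.** Call $c$ *aligned* if $|u^\top c|>\|c\|/(2D)$. We claim that a call that is not aligned has the same answer for $\mathcal X_u$ and $\mathcal X_0$.

Put $e=-c/\|c\|$. Since $D|e^\top u|\le1/2<1-\zeta$, the two polytopes have the same optimal face, and so return the same vertex $x$. As $e^\top x\ge1-\zeta$, we have $\|e-x\|\le\sqrt{2\zeta}$.

Let $f$ be the unit outer normal of a facet of $\mathcal X_0$ through $x$. Then $f^\top x\ge1-\zeta$, so $\|f-x\|\le\sqrt{2\zeta}$. Hence
$$D|f^\top u|\le\tfrac12+2D\sqrt{2\zeta}<0.8<f^\top x.$$
Both points $\pm Du$ thus satisfy every inequality of $\mathcal X_0$ that is tight at $x$. The two tangent cones at $x$ coincide, which proves the claim.

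**Step 3: change of measure.** Suppose $\mathcal R(\mathcal A,\mathcal X_u)<\gamma D/20$ for all $u$. Run the procedure of Lemma 4 with the solver for $\mathcal X_0$. Let $\mathcal E_u$ be the event that one of its at most $T$ calls, or its output, is aligned.

This run agrees with the run on $\mathcal X_u$ until the first aligned call. A successful output on $\mathcal X_u$ is aligned, because $u^\top x\ge D/2>\|x\|/(2D)$. Hence $\mathbb P_u(\mathcal E_u)\ge0.04$, where under $\mathbb P_u$ the input $Y$ has mean $\gamma uv^\top$ for a fixed $v$.

Under the law $\mathbb P_0$ in which $Y$ has mean zero, the run does not depend on $u$. For uniformly random $u$, the spherical cap bound gives
$$\mathbb E_u\mathbb P_0(\mathcal E_u)\le2(T+1)e^{-d/(8D^2)}\le2e^{-k-10}.$$
The likelihood ratio $d\mathbb P_u/d\mathbb P_0$ has second moment $e^k$ under $\mathbb P_0$. By Cauchy–Schwarz,
$$0.04^2\le e^k\,\mathbb E_u\mathbb P_0(\mathcal E_u)\le2e^{-10},$$
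which is false. ∎

### A.7 Proof of Theorem 3

Constants in this subsection may depend on $\nu$ and $\epsilon$.

**Step 1: an explicit polytope.** Take matrices $A^{(1)},\dots,A^{(\ell)}\in\{\pm1\}^{d\times N}$ and an integer $2\le K\le N$. Write $A_j^{(s)}$ for a column and $\circ$ for the entrywise product. Define $\mathcal F_0=\{\mathbf 1\}$ and
$$\mathcal F_s=\Big\{\frac1K\sum_{j\in J}A_j^{(s)}\circ y_j:\ J\subset[N],\ |J|=K,\ y_j\in\mathcal F_{s-1}\Big\},\qquad\mathcal X=\operatorname{conv}\mathcal F_\ell.$$

This polytope has an LP description with one variable $p_\omega$ for each word $\omega$ of length at most $\ell$ over $[N]$:
$$p_\emptyset=1,\qquad\sum_jp_{\omega j}=p_\omega,\qquad0\le p_{\omega j}\le p_\omega/K\qquad(|\omega|<\ell),$$
$$x=\sum_{|\omega|=\ell}p_\omega\,A^{(\ell)}_{\omega_1}\circ\cdots\circ A^{(1)}_{\omega_\ell}.$$
Indeed, the probability vectors with entries at most $1/K$ are exactly the mixtures of uniform distributions on $K$-sets. Induction on $\ell$ then identifies the two descriptions.

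**Lemma 5 (Random signs give a small polytope).** *Let $\ell$ be fixed and $K^\ell\ge d$. If all entries are independent uniform signs, then with probability $1-o(1)$ every $x\in\mathcal X$ has*
$$\|x\|\le\rho:=2(C\log(dN))^{\ell/2}.$$

*Proof.* Put $\rho_s=(C\log(dN))^{s/2}$. We show by induction that each $y\in\mathcal F_s$ can be written as $y'+y''$ with
$$\|y'\|\le\rho_s,\qquad\|y''\|_\infty\le\rho_sK^{-s/2}.$$
For $s=0$, take $y'=0$. For the inductive step, condition on the earlier matrices and fix such a decomposition for each element of $\mathcal F_{s-1}$. In an element of $\mathcal F_s$, the parts $y_j'$ contribute a vector of norm at most $\rho_{s-1}$. The remainder is
$$h=\frac1K\sum_{j\in J}A_j^{(s)}\circ y_j''.$$

For a fixed choice of $(J,(y_j))$ and a fixed unit vector $e$, Hoeffding's inequality gives
$$\Pr[e^\top h>t\rho_{s-1}K^{-s/2}]\le e^{-t^2/2}.$$
There are at most $N^{K+\dots+K^s}\le N^{2K^s}$ choices of $(J,(y_j))$. Let $r=\min(K^s,d)$. There are at most $d^r$ sets of $r$ coordinates, and the unit sphere on each has a $1/2$-net of size at most $5^r$.

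Take a union bound with $t$ a large multiple of $\sqrt{K^s\log(dN)}$. With probability $1-o(1)$, the $r$ largest coordinates in absolute value of every $h$ have Euclidean norm at most
$$\rho'=O\big(\rho_{s-1}\sqrt{\log(dN)}\big).$$
Any remaining coordinate has absolute value at most $\rho'K^{-s/2}$. Assigning the $r$ largest coordinates to the first part completes the induction, for $C$ large. At $s=\ell$, the condition $K^\ell\ge d$ gives $\|y''\|\le\rho_\ell$. ∎

**Step 2: the graph.** Choose $\delta\in(0,1/6)$ small in terms of $\epsilon$ and $\nu$, and put $\kappa=\lceil d^{1/2-\delta}\rceil$. Encode edges by $+1$ and non-edges by $-1$. From the graph we obtain the matrices $A^{(s)}$ and one further sign matrix $H$.

*For (a),* set $N=d$, $K=\kappa$, $\ell=3$ and $\kappa'=1$. Use a graph on $5d$ vertices with clique size $10\kappa$, split into five blocks of size $d$. The first block indexes rows. Its edges to the next three blocks give the $A^{(s)}$. We try each vertex of the last block in turn, taking its column of edges to the first block as $H$.

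*For (b),* set $N=q$, $K=\kappa'=\lceil q^{1/2-\delta}\rceil$ and $\ell=\lceil3/\nu\rceil$. Use a $d\times(\ell+1)q$ bipartite graph with biclique size $\kappa\times2(\ell+1)\kappa'$. Its $\ell+1$ column blocks give the $A^{(s)}$ and $H$.

In both cases $K^\ell\ge d$, the LP has polynomial size, and the relevant assumption applies. In the planted case, the following hold with probability $1-o(1)$.

- The set $I$ of planted rows has $\kappa\le|I|\le3\kappa$, and each $A^{(s)}$ has at least $K$ planted columns.
- The set $I'$ of planted columns of $H$ has $\kappa'\le|I'|\le3\kappa'$. In (a), this refers to the trial with the first planted vertex of the last block.
- Every $x\in\mathcal X$ has $\|x_{I^c}\|\le\rho$.

The first two statements follow from hypergeometric concentration. The third is Lemma 5 applied to the rows outside $I$. Call a polytope arising in this way *good*. Given the planted vertices and the $A^{(s)}$, the matrix $H$ equals $+1$ on $I\times I'$ and has independent uniform signs elsewhere.

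**Step 3: good polytopes have small minimax regret.** Let $Q$ project onto the coordinates in $I$. The set $Q\mathcal X$ lies in the convex hull of $N^\ell$ vectors of norm $\sqrt{|I|}$, so $\mathbb E\|Qg\|_{\mathcal X}\lesssim\sqrt{\kappa\log d}$. Lemma 3 gives
$$\mathcal R^*(\mathcal X)\lesssim\tau\sqrt{\kappa\log d}+b\rho.\tag{3}$$
Choosing planted columns at every level gives a point of $\mathcal X$ equal to $1$ on $I$. Thus $u=\mathbf 1_I/\sqrt{|I|}$ satisfies $\max_{x\in\mathcal X}u^\top x\ge\sqrt\kappa$. Also $L\lesssim\sqrt\kappa$.

**Step 4: simulating the validation signal.** Put $\mu=1/(10\sqrt{\log d})$, and let $f_\mu$ be the $N(\mu,1)$ density. Replace each $+1$ in $H$ by a draw from $f_\mu$. Replace each $-1$ by a draw from the density proportional to $(2f_0-f_\mu)_+$. Rejection sampling from $f_0$ produces the latter with acceptance probability at least $1/2$ per attempt.

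A uniform sign is mapped to a law whose total variation distance from $N(0,1)$ is at most
$$\int(f_\mu-2f_0)_+\le\Pr\big[N(0,1)>(\log2)/\mu-\mu/2\big]\le d^{-18}.$$
In (a), append independent Gaussian columns until there are $q$ columns. In both cases the result is within total variation $o(1)$ of $\mu\mathbf 1_I\mathbf 1_{I'}^\top+G$, conditionally on the planted vertices and $\mathcal X$.

Set
$$m=\Big\lceil\frac{9\mu^2\kappa\kappa'}{2(b/1000)^2}\Big\rceil\asymp\frac{\kappa\kappa'}{\log d},$$
and divide the matrix by $\sqrt{2m}$. This gives the input of Lemma 4, with $v=\mathbf 1_{I'}/\sqrt{|I'|}$ and $b/4000\le\gamma\le b/1000$ for large $d$. For small $\delta$ we also have $m\ge C_1q$, since $\nu<1/2$ in (a) and $\nu<1$ in (b).

**Step 5: the test.** Suppose that for all large $d$, every good polytope has
$$\mathcal R(\mathcal A,\mathcal X)<b\sqrt\kappa/80000.$$
Run the procedure of Lemma 4. Report "planted" if any trial returns a point of $\mathcal X$ with norm at least $\sqrt\kappa/2$.

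In the planted case, Lemma 4 with $D=\sqrt\kappa$ shows that this happens with probability at least $0.04-o(1)$. In the null case it happens with probability $o(1)$, because by Lemma 5 no such point exists. This contradicts the assumption.

Hence, for infinitely many $d$, some good polytope has $\mathcal R(\mathcal A,\mathcal X)\gtrsim b\sqrt\kappa\gtrsim bL$. By (3) and $\kappa'\le q$,
$$\frac{\mathcal R(\mathcal A,\mathcal X)}{\mathcal R^*(\mathcal X)}\gtrsim\min\Big(\frac b{\tau\sqrt{\log d}},\frac{\sqrt\kappa}\rho\Big)\ge\frac{\sqrt{\kappa\kappa'/q}}{(\log d)^{O(1)}}.$$
The numerator is at least $d^{1/4-\delta}q^{-1/2}$ in (a) and at least $d^{-\delta}(d/q)^{1/4}$ in (b). Taking $\delta<\epsilon$ completes the proof. ∎

### A.8 Proof of Corollary 1

**Baselines.** The upper bounds come from the estimator of Lemma 3 with $Q=0$ and $Q=I$. For the lower bounds, repeat Steps 4 and 5 of A.4. Without validation data, $\bar\theta=0$ and the operator norm constraint is not needed. Take $M=b\,ee^\top$, where $e$ is a unit vector along a diameter. Without training data, the Frobenius constraint is not needed. Take $M=\tau I$.

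**Part 1.** The matrices $\min(b,\tau)ee^\top$ and $\min(\tau,b/\sqrt d)I$ are admissible in Definition 1. Therefore
$$\mathcal R^*(\mathcal X)\gtrsim\max\big\{\min(b,\tau)L,\ \min(\tau,b/\sqrt d)\,w\big\}.$$
Compare the first term with $bL$ and the second with $\tau w$.

**Part 2.** The box has $L\asymp d^{3/4}$ and $w\asymp d$. Lemma 3, with $Q$ the projector onto the first coordinate, gives $\mathcal R^*\lesssim\tau d^{3/4}+b\sqrt d$. The gain is therefore $\gtrsim b/\tau$ when $b/\tau\le d^{1/4}$, and $\gtrsim\tau\sqrt d/b$ otherwise. Theorem 1 gives the claim about RRC.

**Part 3.** On a grid of side $N$, there are at most $4^N$ paths, each with $2N$ edges. Thus $L\lesssim\sqrt N$ and $w\lesssim N$.

Let $j=\min(N,\max(1,\lfloor b^2/\tau^2\rfloor))$, and place $j$ squares of side $\lfloor N/j\rfloor$ along the diagonal. Let $v_i$ be the difference of the two boundary routes around square $i$. The $v_i$ are orthogonal with norms of order $\sqrt{N/j}$, and every sum $\sum_i\pm v_i$ lies in $\mathcal X-\mathcal X$. Take $M$ to be $\min(\tau,b/\sqrt j)$ times the projector onto their span. Then
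$$W\gtrsim\min(\tau\sqrt j,b)\sqrt N\gtrsim\min(\tau N,b\sqrt N)\gtrsim\min(\tau w,bL).$$

**Part 4.** For the cube $[0,1]^d$, we have $W\gtrsim\sqrt d\min(\tau\sqrt d,b)$. By (1), the plug-in regret on the cube is at most $\sqrt d\,\|\hat\theta-\theta^\star\|_F$. Theorem 1 now gives the lower bound. The pilot and the validation least squares fit have errors $O(b)$ and $O(\tau\sqrt d)$, respectively. ∎
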